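# Diagonalization of a heteroscedastic Gaussian white noise model by arbitrary bases, in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $[0,1]^d$ is observed in Gaussian white noise multiplied by a known positive function $g$, with $w=g^{-2}$ integrable. Thresholding theory calls for one basis that decorrelates the noise and is unconditional in the usual $L^p$ and Sobolev spaces. In every dimension, we find all the $g$ for which such a basis exists. The basis is not assumed to be localized.

If decorrelation is required up to constants, and unconditionality for all $1<p<\infty$, the criterion consists of two local conditions on $w$. They allow non-doubling weights and reduce to $A_\infty$ for doubling ones. Exactly independent coefficients, with unconditionality for all finite exponents from a given $p>1$ on, are possible if and only if $w$ also satisfies a weak reverse Hölder inequality of exponent $p'$. When these bases exist, they can be chosen exponentially localized and smooth of any finite order. For the exponent 2 alone the criterion is no longer necessary, as we show by an example on the interval. We also identify the bounded functions in the maxiset of hard thresholding in the new bases.

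**Keywords:** Gaussian white noise model, unconditional bases, Muckenhoupt weights, non-doubling weights, Sobolev spaces, warped bases, maxisets.

**AMS:** 42B25, 42C40, 46B15, 62G05, 62G20.

## 1 Introduction

Let $\Omega=[0,1]^d$. We observe
$$dY(x)=f(x)\,dx+\frac1{\sqrt n}\,g(x)\,dB(x),\qquad x\in\Omega, \tag{1}$$
where $B$ is a Brownian sheet, $g$ is known, $0<g<\infty$ almost everywhere, and $w=g^{-2}$ is integrable. The unknown function $f$ belongs to $L^2(w)$. The case of constant $g$ is classical, see Ibragimov and Has'minskii (1981). For $d=1$ and under regularity conditions, Brown and Low (1996) showed that (1) is asymptotically equivalent to regression, $w$ being the design density divided by the error variance.

When $g$ is constant, a wavelet basis does three things at once. It makes the empirical coefficients independent, it is unconditional for the $L^p$ loss, and it is unconditional for the Sobolev and Besov norms. The theory of thresholding rests on these facts, and so does the maxiset theory of Cohen, DeVore, Kerkyacharian and Picard (2001) and Kerkyacharian and Picard (2000).

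For $g$ not bounded above and below, Chesneau (2004, 2007) considered two bases, and each gives up one of the three properties. The usual wavelets describe the usual regularity, but their empirical coefficients are correlated. On the line they are unconditional in $L^2(w)$ only when $w\in A_2$, see Lemarié-Rieusset (1994) and Aimar, Bernardis and Martín-Reyes (2003). The warped wavelets $\psi_\lambda\circ G$ of Kerkyacharian and Picard (2004), where $G'$ is proportional to $w$, give independent coefficients and are unconditional in $L^p$ under a Muckenhoupt condition. But they describe the regularity of $f\circ G^{-1}$ instead of that of $f$, and they are one-dimensional.

Many other systems have been adapted to a measure. Girardi and Sweldens (1997) and Rahm, Sawyer and Wick (2018) give discontinuous orthonormal bases for general measures. Sweldens (1998) and Delouille, Simoens and von Sachs (2004) obtain smoother biorthogonal systems by lifting. For doubling measures, Auscher and Hytönen (2013) construct Hölder orthonormal bases, and Sawyer (2026) smooth frames. Aimar and Ramos (2014) construct continuous Riesz bases for $A_\infty$ weights. These works concern particular systems, and do not say for which $g$ the three properties can be had together.

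We answer this question, for all bases and all dimensions. A basis that decorrelates (1) up to constants and is unconditional in $L^p$ and $W^1_p$ for all $1<p<\infty$ exists exactly when $w$ is *admissible* in the sense of Definition 2.3 (see Theorem 2.1 below). Exact independence, with unconditionality for the finite exponents from $p$ on, requires one more inequality on $w$ (see Theorem 2.2). For doubling weights on the interval, the resulting condition is the Muckenhoupt hypothesis of warped wavelets. Among these weights, that hypothesis is therefore necessary for every basis with the three properties, and under it the usual Besov spaces can be kept.

The proof has two parts. In the first (Section 3) we show that the conditions are necessary. A basis vector may be spread over the whole cube, so local arguments do not apply directly. This freedom is real: if only $L^2$ and $W^1_2$ are considered, some non-admissible models on the interval can be diagonalized (see Theorem 2.3, proved in Section 6). In the second part (Sections 4 and 5) we construct smooth bases without any doubling hypothesis. Section 7 contains the statistical applications and examples.

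## 2 Diagonalizing bases and admissible weights

**Notations:** Distances are taken in the maximum norm. Cubes lie in $\Omega$ and have sides parallel to the axes. The side of $I$ is $\ell(I)$, and $aI$ is its concentric dilate intersected with $\Omega$. A weight is an integrable, almost everywhere positive function. We write $w(E)=\int_Ew$, $\langle w\rangle_E=w(E)/|E|$ and $\|f\|_w^2=\int f^2w$. We denote by $M$ the Hardy–Littlewood maximal operator, and put $M_sf=(M|f|^s)^{1/s}$ and $p'=p/(p-1)$. The positive constants $c,C$ may change from line to line. For $A_p$ weights and the Fefferman–Stein vector-valued maximal inequality we refer to Stein (1993).

### 2.1 Diagonalizing bases

Let $(e_\lambda)$ be a basis of some $L^p$, made of bounded functions, with coefficients $\beta_\lambda(f)=\int fe_\lambda^*$. It is unconditional in a space when its span is dense and the multipliers
$$T_\theta f=\sum_\lambda\theta_\lambda\beta_\lambda(f)e_\lambda,\qquad|\theta_\lambda|\le1,$$
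are uniformly bounded there. If $\sigma_\lambda=\|ge_\lambda^*\|_2$ is finite, then
$$\hat\beta_\lambda=\int e_\lambda^*\,dY=\beta_\lambda(f)+\frac{\sigma_\lambda}{\sqrt n}\,\epsilon_\lambda,\qquad\epsilon_\lambda\sim\mathcal N(0,1). \tag{2}$$

**Definition 2.1 (Diagonalizing basis).** *The basis diagonalizes (1) if $(ge_\lambda^*/\sigma_\lambda)$ is a Riesz basis of $L^2$. It diagonalizes (1) exactly if this family is an orthonormal basis.*

In the first case the $\hat\beta_\lambda$ determine the whole observation, and $\operatorname{Var}\sum c_\lambda\epsilon_\lambda\asymp\sum c_\lambda^2$. This is the near independence of Donoho (1995). In the second case the $\epsilon_\lambda$ are moreover independent. By duality, the definition says that $(e_\lambda)$ is an unconditional, respectively orthogonal, basis of $L^2(w)$ with the same coefficient functionals.

**Definition 2.2 (Property $\mathcal W_{m,p}$).** *Suppose that each $\lambda$ carries a dyadic cube $I_\lambda$ of side $\ell_\lambda$, each cube occurring a bounded number of times. Put $S(c_\lambda)=(\sum c_\lambda^21_{I_\lambda})^{1/2}$. The basis has property $\mathcal W_{m,p}$ if, for $k=0,\dots,m$, it is an unconditional basis of the Sobolev space $W^k_p(\Omega)$ and*
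$$\|f\|_{W^k_p}\asymp\|S(\ell_\lambda^{-k}\beta_\lambda(f))\|_p. \tag{3}$$

By real interpolation (Frazier and Jawerth (1990)), such a basis also describes the Besov spaces $B^s_{p,q}$, $0<s<m$, by the same sequence norms as wavelets normalized in $L^\infty$.

### 2.2 Admissible weights

**Definition 2.3 (Admissible weights).** *A weight $w$ is admissible if there is a constant $A$ such that every cube $I$ satisfies:*

- **(T)** *Thickness:* $\ |\{x\in3I:\ w(x)\ge\langle w\rangle_I/A\}|\ge|I|/A$.
- **(D)** *Doubling subcube:* $I$ *contains a cube $J$ with $|J|\ge|I|/A$ and $w(3J)\le A\,w(J)$.*

*For $1<r\le\infty$, the weight satisfies* $(\mathrm{RH}_r)$ *if $\langle w^r\rangle_I^{1/r}\le C\langle w\rangle_{3I}$ for every cube $I$. For $r=\infty$ the left side is the essential supremum on $I$.*

Gehring's lemma states that $(\mathrm{RH}_r)$ with $r<\infty$ implies $(\mathrm{RH}_{r_1})$ for some $r_1>r$. See Anderson, Hytönen and Tapiola (2014, Theorem 3.15 and Section 6), applied to the space $\Omega$. Under (T), the weight $w^{1/2}$ satisfies $(\mathrm{RH}_2)$. Hence every admissible weight satisfies $(\mathrm{RH}_r)$ for some $r>1$.

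### 2.3 The main theorems

**Theorem 2.1.** *Let $d\ge1$ and let $w=g^{-2}$ be a weight on $[0,1]^d$. The following are equivalent.*

1. *For some exponents with $2\le p<q<\infty$ and $p>d$, a basis diagonalizes (1) and is unconditional in $L^p$, $L^q$ and $W^1_p$.*
2. *The weight $w$ is admissible.*
3. *For every integer $m\ge1$, a basis diagonalizes (1) and has property $\mathcal W_{m,p}$ for all $1<p<\infty$.*

**Theorem 2.2.** *In the same setting, let $1<p<\infty$. The following are equivalent.*

1. *A basis diagonalizes (1) exactly and is unconditional in $L^q$ and $W^1_q$ for all $p\le q<\infty$.*
2. *The weight $w$ is admissible and satisfies $(\mathrm{RH}_{p'})$.*
3. *For every integer $m\ge1$, a basis diagonalizes (1) exactly and has property $\mathcal W_{m,q}$ for all $p\le q<\infty$.*

In both theorems, 3 trivially implies 1. The bases we construct are exponentially localized, $\Omega$ is one of the $I_\lambda$, and for some $\vartheta>0$
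$$\|e_\lambda^*\|_1\le C,\qquad\sigma_\lambda\asymp w(I_\lambda)^{-1/2},\qquad w(E)\le C\Big(\frac{|E|}{|I_\lambda|}\Big)^{\vartheta}w(I_\lambda)\quad(E\subset I_\lambda). \tag{4}$$

The next result shows that $L^q$ cannot be removed from the first statement of Theorem 2.1.

**Theorem 2.3.** *For $d=1$ there are a bounded weight $w$ that fails (D) and a basis that diagonalizes (1) and is unconditional in $L^2$ and $W^1_2$.*

## 3 First part: obstructions for arbitrary bases

In this section $(e_\lambda)$, $p$ and $q$ are as in statement 1 of Theorem 2.1.

### 3.1 Expansion of a bump

A bump of scale $\ell\le1$ is a function with $0\le\phi\le1$ and $|\nabla\phi|\le C/\ell$, whose support has measure at most $C\ell^d$. If $|\theta_\lambda|\le1$, then $u=T_\theta\phi$ satisfies $\|u\|_p+\ell\|\nabla u\|_p\le C\ell^{d/p}$. By Morrey's inequality its series converges uniformly, and
$$|u(x)-u(y)|\le C(|x-y|/\ell)^{1-d/p},\qquad\|u\|_\infty\le C. \tag{5}$$
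In particular, for each $t>0$,
$$\|u\|_\infty\ge t\ \Longrightarrow\ |\{|u|\ge t/2\}|\ge c(t)\,\ell^d. \tag{6}$$

### 3.2 Necessity of (T) and of the reverse Hölder inequality

**Lemma 3.1.** *There is $\varepsilon>0$ with the following property. If $I$ is a cube and $|E|\le\varepsilon|I|$, there are a function $0\le z\le1_{3I\setminus E}$ and numbers $|\theta_\lambda|\le2$ such that $T_\theta z\ge1/2$ on $I$.*

*Proof.* Take a bump with $1_I\le\phi\le1_{3I}$ and put $z=\phi1_{E^c}$. Let $F$ be the set of $\lambda$ with $|\beta_\lambda(\phi-z)|\ge|\beta_\lambda(z)|$, and let $u=\sum_F\beta_\lambda(\phi)e_\lambda$. On $F$ we have $|\beta_\lambda(\phi)|\le2|\beta_\lambda(\phi-z)|$, so $\|u\|_p^p\le C\varepsilon|I|$. By (6), $\|u\|_\infty\le1/2$ when $\varepsilon$ is small. Off $F$ we have $|\beta_\lambda(\phi)|\le2|\beta_\lambda(z)|$, so $\phi-u$ has the form $T_\theta z$. $\square$

Let $E$ be the set in (T), with $A\ge1/\varepsilon$. If $|E|<|I|/A$, the lemma gives $w(I)\le C\|z\|_w^2\le Cw(I)/A$. This is false for large $A$, so (T) holds.

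Suppose in addition that the basis is orthogonal in $L^2(w)$ and unconditional in $L^s$, with $1<s<\infty$. For bounded $h$,
$$\Big|\int(T_\theta z)\,hw\Big|=\Big|\int z\,(T_\theta h)\,w\Big|\le C\|zw\|_{s'}\|h\|_s.$$
Apply the lemma with $E=\{x\in3I:w(x)>3^d\langle w\rangle_{3I}/\varepsilon\}$. We get
$$\|w1_I\|_{s'}\le C\|zw\|_{s'}\le C|I|^{1/s'}\langle w\rangle_{3I},$$
which is $(\mathrm{RH}_{s'})$.

### 3.3 Necessity of (D)

We show that each bump has one large term in its expansion, and that this term is tied to one level of $w$. Terms with different levels then add in $L^q$ like functions with disjoint supports. Nested bumps do not add in this way, so two nested bumps must share a level.

**Lemma 3.2.** *There is an integer $a\ge3$ with the following property. For each cube $I$ with $\ell(I)\le1/a$, there are a function $0\le\phi_I\le1_{aI}$ and an index $\lambda(I)$ such that $u_I=\beta_{\lambda(I)}(\phi_I)e_{\lambda(I)}$ satisfies $c1_{3I}\le|u_I|\le C$.*

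*Proof.* Let $\phi(x)=(1-|x-x_0|/\ell)_+$ and $u_\lambda=\beta_\lambda(\phi)e_\lambda$. Choosing signs in (5), and using Khinchin's inequality, we have
$$\sum|u_\lambda(x)|\le C,\qquad\int\Big(\sum u_\lambda^2\Big)^{p/2}\le C\ell^d.$$
Let $F=\{\lambda:\|u_\lambda\|_\infty\le t\}$. Then $\sum_Fu_\lambda^2\le Ct$, and so
$$\Big\|\sum_Fu_\lambda\Big\|_q^q\le C\int\Big(\sum_Fu_\lambda^2\Big)^{q/2}\le Ct^{(q-p)/2}\ell^d.$$
By (6) we can fix $t$ so that $|\sum_Fu_\lambda|\le1/2$ everywhere.

For $\lambda\notin F$, (6) gives $\|u_\lambda\|_p^p\ge c\ell^d$. Since $p\ge2$, we also have $\sum\|u_\lambda\|_p^p\le C\ell^d$. Thus boundedly many indices lie outside $F$. As $\phi(x_0)=1$, one of them has $|u_\lambda(x_0)|\ge2c$. By (5), $|u_\lambda|\ge c$ within a distance $c_1\ell$ of $x_0$. It remains to take $a\ge3/c_1$, $x_0$ the centre of $I$, and $\ell=a\ell(I)/2$. $\square$

Define the level of $I$ by $t_I=\|u_I\|_w^2/|I|$. Lemma 3.2 and unconditionality give
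$$\|u_I\|_p^p\le C|I|,\qquad\|u_I\|_q^q\ge c|I|,\qquad c\,w(3I)\le t_I|I|\le C\,w(aI). \tag{7}$$

**Lemma 3.3.** *There is a constant $D$ such that $H_I=\{t_I/D\le w\le Dt_I\}$ satisfies $\int_{H_I}|e_{\lambda(I)}e^*_{\lambda(I)}|\ge1/2$.*

*Proof.* Write $u,t,e,e^*$ without indices. The projection onto $e$ is bounded in $L^q$ and in $L^2(w)$. By Hölder's inequality, for every set $E$,
$$\int_E|ee^*|\le C\min\Big(\frac{\|u1_E\|_q}{\|u\|_q},\ \frac{\|u1_E\|_w}{\|u\|_w}\Big).$$
The complement of $H_I$ is covered by three sets, which we estimate with (7).

- For $E=\{|u|\le\eta\}$, we have $\|u1_E\|_q^q\le C\eta^{q-p}|I|$.
- For $E=\{|u|>\eta,\ w>Dt\}$, we have $|E|\le|I|/(\eta^2D)$, so $\|u1_E\|_q^q\le C|I|/(\eta^2D)$.
- For $E=\{|u|>\eta,\ w<t/D\}$, we have $\|u1_E\|_w^2\le(t/D)\eta^{2-p}\|u\|_p^p\le C\eta^{2-p}\|u\|_w^2/D$.

Take $\eta$ small and then $D$ large. The three sets contribute at most $1/2$, while $\int ee^*=1$. $\square$

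For every finite family of functions $h_I\in L^q$,
$$\Big\|\Big(\sum_I|\beta_{\lambda(I)}(h_I)e_{\lambda(I)}|^2\Big)^{1/2}\Big\|_q\le C\Big\|\Big(\sum_Ih_I^2\Big)^{1/2}\Big\|_q, \tag{8}$$
even if the $\lambda(I)$ are not distinct. Indeed, for independent random signs $\theta_\lambda$ and $s_I$, the sum on the left is at most $\mathbb E|T_\theta\sum s_Ih_I|^2$. Jensen's inequality, unconditionality and Khinchin's inequality then give (8).

We use (8) twice. First we take $h_I=|u_I|\operatorname{sgn}(e^*_{\lambda(I)})1_{H_I}$ and apply Lemma 3.3. Then we take $h_I=\phi_I\le CM1_I$ and apply the Fefferman–Stein inequality. For every finite family of cubes this yields
$$\int\Big(\sum u_I^2\Big)^{q/2}\le C\int\Big(\sum u_I^21_{H_I}\Big)^{q/2},\qquad\int\Big(\sum u_I^2\Big)^{q/2}\le C\int\Big(\sum1_I\Big)^{q/2}. \tag{9}$$

Now fix a cube $J_0$, and let $J_1$ be the concentric cube of side $\ell(J_0)/a$. Divide $J_1$ into $(2a)^d$ equal cubes, and iterate. Let $\mathcal I$ consist of the first $L$ generations, and let $\mathcal I_k=\{I\in\mathcal I:2^k\le t_I<2^{k+1}\}$. The sets $\{2^k/D\le w\le2^{k+1}D\}$, $k\in\mathbb Z$, have bounded overlap. Since $\sum_{\mathcal I}u_I^2\ge cL$ on $J_1$, the two inequalities (9) give
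$$L^{q/2}|J_1|\le C\sum_k\int\Big(\sum_{I\in\mathcal I_k}u_I^2\Big)^{q/2}\le C\sum_k\int\Big(\sum_{I\in\mathcal I_k}1_I\Big)^{q/2}.$$
If each $\mathcal I_k$ consisted of non-overlapping cubes, the right side would equal $CL|J_1|$. As $q>2$, this is impossible for some fixed $L$.

So $\mathcal I$ contains cubes $I_2\subsetneq I_1$ with $t_{I_1}\le2t_{I_2}$. The cube $J=aI_2$ lies in $J_0$, has measure at least $c|J_0|$, and satisfies $3J\subset3I_1$. By (7),
$$w(3J)\le Ct_{I_1}|I_1|\le Ct_{I_2}|I_2|\le Cw(J).$$
This is (D). We have proved that 1 implies 2 in Theorems 2.1 and 2.2.

## 4 Second part: construction of the bases

**Proposition 4.1.** *Let $v$ be an admissible weight satisfying $(\mathrm{RH}_r)$, $1<r\le\infty$, and let $m\ge1$. There are an orthogonal basis $(e_\lambda)$ of $L^2(v)$ and dyadic cubes $I_\lambda$, of side $\ell_\lambda$ and centre $x_\lambda$, each occurring a bounded number of times, with the following properties. Put*
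$$\mu_\lambda=\int e_\lambda^2v,\qquad e_\lambda^*=ve_\lambda/\mu_\lambda,\qquad\rho_\lambda(x)=\exp(-c|x-x_\lambda|/\ell_\lambda).$$

- **(B1)** $|\partial^\gamma e_\lambda|\le C\ell_\lambda^{-|\gamma|}\rho_\lambda$ *for* $|\gamma|\le m+1$.
- **(B2)** $\|e_\lambda^*/\rho_\lambda\|_r\le C|I_\lambda|^{-1/r'}$.
- **(B3)** $\mu_\lambda\asymp v(I_\lambda)$ *and* $\langle v^r\rangle_{I_\lambda}^{1/r}\le C\langle v\rangle_{I_\lambda}$.
- **(B4)** *Finitely many $e_\lambda$, with $I_\lambda=\Omega$, span the space $\Pi$ of polynomials of degree at most $m+1$. Every smooth function is a $C^{m+1}$ limit of finite combinations of the $e_\lambda$.*

The rest of this section proves the proposition. Neighbouring regions may have arbitrarily different masses. We therefore glue polynomials only across zones that are light compared with all the cells they touch.

### 4.1 Cells

**Lemma 4.1.** *Let $v$ be admissible. There is an integer $\nu$ such that every dyadic cube $I$ admits dyadic cubes $I'\subset I$ and $I''\subset3I$, of side $2^{-\nu}\ell(I)$, with*
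$$v(11I')\le Cv(I'),\qquad v(I)+v(11I'')\le Cv(I'').$$

*Proof.* Call $J$ doubling if $v(3J)\le Av(J)$. Let $J$ be doubling, and let $\ell\le\ell(J)/6$ be a dyadic length. The heaviest dyadic cube $Q$ of side $\ell$ overlapping $J$ satisfies $11Q\subset3J$ and $v(J)\le C(\ell(J)/\ell)^dv(Q)$. With (D), this gives $I'$ for any large fixed $\nu$.

To get $I''$ in the same way, we need a doubling cube $J\subset3I$ with $|J|\ge c|I|$ and $v(J)\ge cv(I)$. By (D), each dyadic cube contains a doubling cube that covers one of its descendants, a fixed number of generations below. Apply this to the dyadic cubes of side $\ell(I)$ forming $3I$, then to their other descendants of that generation, and so on. After a bounded number of steps, boundedly many doubling cubes of measure at least $c|I|$ cover $3I$, up to a set of measure $|I|/(2A)$. One of them meets the set in (T) in measure at least $c|I|$. $\square$

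**Lemma 4.2.** *For every dyadic length $\ell\le2^{-\nu}$, there is a partition of $\Omega$ into cells $K$ of diameter at most $C\ell$, each a union of dyadic cubes of side $\ell$, whose $\ell$-neighbourhoods $K^+$ satisfy*
$$\|v1_{K^+}\|_r\le C\ell^{-d/r'}v(K). \tag{10}$$

*Proof.* For each dyadic cube $J$ of side $\ell$, let $I$ be the heaviest dyadic cube of side $2^\nu\ell$ overlapping $5J$, and call $I''$ a centre. If $J$ is itself one of the centres, attach it to itself. Otherwise attach it to $I''$. In both cases the centre is within $C\ell$ of $J$ and has mass at least $c\,v(5J)$. A cell is the union of the cubes attached to one centre. Apply $(\mathrm{RH}_r)$ to these cubes and to their neighbours. $\square$

### 4.2 A multiresolution analysis

We shall choose a small $\eta>0$, and then a much smaller dyadic number $\delta$. Until they are fixed, the constants do not depend on them.

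Let $\mathcal K_0=\{\Omega\}$, and for $j\ge1$ let $\mathcal K_j$ be the partition of Lemma 4.2 with $\ell=\delta^j$. Take a smooth partition of unity $(\chi_K)_{K\in\mathcal K_j}$ such that $\chi_K$ vanishes at distance $\eta\delta^j$ or more from $K$, and $|\partial^\gamma\chi_K|\le C(\eta\delta^j)^{-|\gamma|}$. Choose $x_K\in K$, and let $\Pi_Kf\in\Pi$ be the Taylor polynomial of $f$ at $x_K$. For $P\in\Pi$ and $K\in\mathcal K_j$, put $|P|_K=\sup_K|P|$ and
$$G_jf=\sum_{K\in\mathcal K_j}\chi_K\,\Pi_Kf,\qquad\Phi_KP=\lim_{i\to\infty}G_i\cdots G_{j+1}(\chi_KP).$$

To see that the limit exists, write $[f]_k=\max_{|\gamma|=k}\|\partial^\gamma f\|_\infty$. Taylor's formula gives
$$[G_if-f]_k\le C\eta^{-k}\delta^{i(m+2-k)}[f]_{m+2},\qquad0\le k\le m+2. \tag{11}$$
Let $|P|_K=1$ and $\Delta_\eta=C\eta^{-m-2}$. Then $[\chi_KP]_{m+2}\le\Delta_\eta\delta^{-j(m+2)}$, and each $G_i$ multiplies this seminorm by at most $\Delta_\eta$. So for $k\le m+1$, the increment produced by $G_i$ has $k$-th seminorm at most $C(\eta\delta^j)^{-k}(\Delta_\eta\delta)^{i-j}$. If $\Delta_\eta\delta\le1/2$, the limit exists in $C^{m+1}$, and
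$$[\Phi_KP]_k\le C(\eta\delta^j)^{-k}|P|_K\quad(k\le m+1),\qquad\Phi_KP=\sum_{K'\in\mathcal K_{j+1}}\Phi_{K'}\Pi_{K'}(\chi_KP). \tag{12}$$

The spaces $V_j=\sum_{K\in\mathcal K_j}\Phi_K\Pi$ are thus nested, and $V_0=\Pi$. For smooth $f$, the function $\lim_iG_i\cdots G_jf$ lies in $V_j$. By (11) it tends to $f$ in $C^{m+1}$ as $j\to\infty$.

Let $K^*$ be the closed $2\eta\delta^j$-neighbourhood of $K$. The core $K^\circ$ is $K$ minus the sets $K_1^*$, for the other cells $K_1\in\mathcal K_j$. We have $G_if(x)=f(x)$ whenever $f$ agrees with an element of $\Pi$ within distance $C\delta^i$ of $x$. Also $\sum_{i>j}C\delta^i<\eta\delta^j$ for small $\delta$. Hence $\Phi_KP$ vanishes outside $K^*$ and equals $P$ on $K^\circ$.

Since $|K^*\setminus K^\circ|\le C\eta\delta^{jd}$, (10) and Hölder's inequality give
$$v(K^*\setminus K^\circ)\le\varepsilon\,v(K),\qquad\varepsilon=C\eta^{1/r'}. \tag{13}$$
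By the Remez inequality, the proportion of $K$ where $|P|<c|P|_K$ tends to $0$ with $c$, uniformly in $P$ and $K$. Using (10) again, we get for small $\eta$
$$|P|\ge c|P|_K\ \text{ on a subset of }K^\circ\text{ of mass at least }v(K)/2. \tag{14}$$

### 4.3 Orthogonalization

We pass from $V_j$ to $V_{j+1}$ one cell at a time. For $Z\subset\mathcal K_j$, let $Z'$ be the set of $K'\in\mathcal K_{j+1}$ such that $x_{K'}$ is at distance at most $\eta\delta^j$ from a cell of $Z$. Put
$$V_Z=V_j+\sum_{K'\in Z'}\Phi_{K'}\Pi.$$
This space is $V_j$ for $Z=\emptyset$, and $V_{j+1}$ for $Z=\mathcal K_j$.

The *blocks* of $Z$ are the elements of $Z'$ and of $\mathcal K_j\setminus Z$. For $K\in Z'$, let $\Psi_K=\Phi_K$. For $K\in\mathcal K_j\setminus Z$, let $\Psi_KP$ be the sum in (12) without its terms $K'\in Z'$. For $K\in Z$, all the nonzero terms of that sum have $K'\in Z'$. Hence each $u\in V_Z$ is a sum $\sum\Psi_KP_K$ over the blocks.

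For small $\delta$, each nonzero term of (12) has $K'^*\subset K^*$ and $|\Pi_{K'}(\chi_KP)|_{K'}\le C|P|_K$. Likewise, $K'\in Z'$ implies $K'^*\subset K^*$ for some $K\in Z$. Consequently, for each block $K$:

- $|\Psi_KP|\le C|P|_K1_{K^*}$;
- $\Psi_KP=P$ on $K^\circ$;
- $\Psi_KP=0$ on the cores of the other blocks.

The sets $K^*$ have bounded overlap. Write $y_K=|P_K|_K$, and let $\Gamma$ be the complement of the union of the cores of the blocks. By (14),
$$y_Kv(K)\le C\int_{K^\circ}|u|v,\qquad y_K^2v(K)\le C\Big|\int u\,(\Psi_KP_K)\,v\Big|+Cy_K\int_{K^*\cap\Gamma}|u|v. \tag{15}$$

#### 4.3.1 The projections are bounded on $L^\infty$

Let $u$ be the $L^2(v)$ projection of a bounded function $f$ onto $V_Z$. In the inner product in (15) we may replace $u$ by $f$. With (13) we obtain $y_K\le C\|f\|_\infty+C\varepsilon\max_{K_1}y_{K_1}$. Hence $\|u\|_\infty\le C\|f\|_\infty$ when $\eta$ is small.

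#### 4.3.2 Exponential decay

This step is a weighted analogue of the decay of spline projections (Demko (1977)). Let $Z=Z_0\cup\{K_0\}$, and let $u\in V_Z$ be orthogonal to $V_{Z_0}$. If a block $K$ of $Z$ is at distance more than $C\delta^j$ from $K_0$, then $\Psi_K\Pi\subset V_{Z_0}$. For such a block, (15) gives
$$y_Kv(K)\le C\int_{K^*\cap\Gamma}|u|v.$$
For the other blocks we use the first inequality of (15).

The function $\omega(x)=\exp(|x-x_{K_0}|/\delta^j)$ is comparable to a constant $\omega_K$ on each $K^*$. On $\Gamma$ we have $|u|\le C\sum y_K1_{K^*\setminus K^\circ}$. Therefore, by (13),
$$\max\omega_Ky_K\le C\|u\|_\infty+C\varepsilon\max\omega_Ky_K,$$
$$\sum\omega_Ky_Kv(K)\le C\int|u|v+C\int_\Gamma\omega|u|v\le C\int|u|v+C\varepsilon\sum\omega_Ky_Kv(K).$$
We now fix $\eta$ so that all the terms in $\varepsilon$ can be absorbed, and then we fix $\delta$. From here on the constants may depend on both. We have proved
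$$\max\omega_Ky_K\le C\|u\|_\infty,\qquad\sum\omega_Ky_Kv(K)\le C\int|u|v. \tag{16}$$

#### 4.3.3 Choice of the basis vectors

The space $W=V_Z\ominus V_{Z_0}$ has bounded dimension. By 4.3.1 its projection kernel $k$ satisfies $\int|k(x,y)|v(y)\,dy\le C$ for all $x$. If $W\ne\{0\}$, let $x_0$ maximize $k(x,x)$, and put $e=k(x_0,\cdot)/k(x_0,x_0)$. Then
$$\|e\|_\infty=1,\qquad\mu=\int e^2v=\frac1{k(x_0,x_0)},\qquad\int|e|v\le C\mu.$$
The projection onto $e$ is therefore bounded on $L^\infty$, and so is the projection onto $W\ominus e$. After a bounded number of repetitions, we have an orthogonal basis of $W$ whose elements satisfy $\|e\|_\infty=1$ and $\int|e|v\le C\mu$. By (16), each of them satisfies
$$\omega_Ky_K\le C,\qquad\sum\omega_Ky_Kv(K)\le C\mu. \tag{17}$$

We have $\mu\le C\sum y_K^2v(K)$. By (17), the blocks with $\omega_K>t$ contribute at most $C\mu/t^2$. So one of the boundedly many blocks within $C\delta^j$ of $K_0$ has $y_K^2v(K)\ge c\mu$. By (17) again, this block has $y_K\asymp1$ and $v(K)\asymp\mu$. We attach to $e$ the heaviest of the dyadic cubes forming this block.

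Collect these vectors over all the steps and all $j$, and add an orthogonal basis of $\Pi$. Each dyadic cube is used a bounded number of times. Property (B1) follows from (12) and the first part of (17). Property (B2) follows from (10) and the second part of (17). Property (B3) follows from (10) and the choice of the cube, and (B4) from Section 4.2. $\square$

## 5 Geometrical properties and end of the proofs

We keep the basis of Proposition 4.1. We extend each $e_\lambda$ to $\mathbb R^d$ so that (B1) remains true, by a higher order reflection followed by a cutoff at distance $\ell_\lambda$ from $\Omega$.

We use one standard result. It follows from the bounds for the intrinsic square function in Wilson (2008, Chapter 6).

**Lemma 5.1.** *Let the functions $\phi_\lambda$ have integral zero on $\mathbb R^d$ and satisfy $|\phi_\lambda|+\ell_\lambda|\nabla\phi_\lambda|\le C\rho_\lambda$. Then $h\mapsto S(|I_\lambda|^{-1}\int h\phi_\lambda)$ is of weak type $(1,1)$ and bounded on $L^p$ for $1<p<\infty$. By duality, $\|\sum c_\lambda\phi_\lambda\|_p\le C\|S(c_\lambda)\|_p$.*

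### 5.1 A local estimate

Our functions have no cancellation for Lebesgue measure. We use their cancellation against $v$ instead, as in the $T(b)$ theorems of Christ (1990) and Semmes (1990). Put $\alpha_\lambda(h)=|I_\lambda|^{-1}\int_\Omega he_\lambda$.

**Lemma 5.2.** *Let $f\in L^{r'}$ and $h\in L^1$. Each dyadic cube $I$ contains a set $E_I$, with $|E_I|\ge c|I|$, on which*
$$\sum_{I_\lambda\subset I}\beta_\lambda(f)^21_{I_\lambda}\le C(M_{r'}f)^2,\qquad\sum_{I_\lambda\subset I}\alpha_\lambda(h)^21_{I_\lambda}\le C(Mh)^2.$$

*Proof.* Let $x\in I_\lambda$. If $f$ and $h$ vanish within distance $t\ge0$ of $x$, then (B1) and (B2) give
$$|\beta_\lambda(f)|\le Ce^{-ct/\ell_\lambda}M_{r'}f(x),\qquad|\alpha_\lambda(h)|\le Ce^{-ct/\ell_\lambda}Mh(x). \tag{18}$$
Let $Q=I'$ be given by Lemma 4.1, so that $\langle v^r\rangle_Q^{1/r}\le C\langle v\rangle_Q$. We shall take $E_I\subset Q$. The indices with $Q\subsetneq I_\lambda\subset I$ are boundedly many, and (18) with $t=0$ handles them.

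Remove from $Q$ the maximal dyadic subcubes $J$ with $\langle v\rangle_J<\frac12\langle v\rangle_Q$. The remaining set $\mathcal G$ has mass at least $v(Q)/2$. By Hölder's inequality,
$$|\mathcal G|\ge c|Q|. \tag{19}$$

Write $e_\lambda=\phi_\lambda+\xi_\lambda\rho_\lambda$, where the bounded number $\xi_\lambda$ is chosen so that $\int_{\mathbb R^d}\phi_\lambda=0$. Let $\tilde S$ be the operator of Lemma 5.1 for these $\phi_\lambda$. Define $E_I$ as the set of $x\in\mathcal G$ at distance at least $c_1\ell(Q)$ from the boundary of $Q$, and such that
$$\tilde Sz(x)+Mz(x)\le C_1\|z\|_1/|Q|\qquad\text{for }z=v1_Q,\ \ fv1_Q,\ \ h1_Q.$$
For small $c_1$ and large $C_1$, the weak type inequalities give $|E_I|\ge c|I|$.

Fix $x\in E_I$, and let $\|\cdot\|$ denote the $\ell^2$ norm over the indices with $x\in I_\lambda\subset Q$. For these indices, $\mu_\lambda\ge c|I_\lambda|\langle v\rangle_Q$. By (18),
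$$\|\beta(f1_{Q^c})\|\le CM_{r'}f(x),\qquad\|\alpha(h1_{Q^c})\|\le CMh(x).$$
The same bound for the constant function, together with (B4), gives $\|\beta(1_Q)\|\le C$. Now
$$\mu_\lambda\beta_\lambda(1_Q)=\int_Q\phi_\lambda v+\xi_\lambda\int_Q\rho_\lambda v,\qquad\int_Q\rho_\lambda v\ge c\mu_\lambda.$$
Hence $\|\xi\|\le C+C\tilde S(v1_Q)(x)/\langle v\rangle_Q\le C$. For each of the three functions $z$, it follows that
$$\|\alpha(z)\|\le\tilde Sz(x)+C\|\xi\|Mz(x)\le C\|z\|_1/|Q|.$$
For $z=h1_Q$ the right side is at most $CMh(x)$. Finally $\beta_\lambda(f1_Q)=|I_\lambda|\,\alpha_\lambda(fv1_Q)/\mu_\lambda$, so
$$\|\beta(f1_Q)\|\le\frac C{v(Q)}\int_Q|f|v\le CM_{r'}f(x).\qquad\square$$

### 5.2 Unconditionality in $L^p$ and in the Sobolev spaces

**Proposition 5.1.** *The basis has property $\mathcal W_{m,p}$ for $r'<p<\infty$. Moreover,*
$$\sum_\lambda|\beta_\lambda(f)|\,\Big|\int he_\lambda\Big|\le C\int M_{r'}f\cdot Mh. \tag{20}$$

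*Proof.* At a point $x$, apply Lemma 5.2 to the largest $I$ with $x\in E_I$. This gives
$$\sum\beta_\lambda(f)^21_{E_{I_\lambda}}\le C(M_{r'}f)^2,\qquad\sum\alpha_\lambda(h)^21_{E_{I_\lambda}}\le C(Mh)^2.$$
The Cauchy–Schwarz inequality and $|I_\lambda|\le C|E_{I_\lambda}|$ give (20).

Since $1_I\le CM1_{E_I}$, the Fefferman–Stein inequality allows us to replace $E_{I_\lambda}$ by $I_\lambda$, as in Frazier and Jawerth (1990). Thus
$$\|S(\beta_\lambda(f))\|_p\le C\|f\|_p,\qquad\|S(\alpha_\lambda(h))\|_{p'}\le C\|h\|_{p'}.$$
The second bound is dual to $\|\sum c_\lambda e_\lambda\|_p\le C\|S(c_\lambda)\|_p$. With the density in (B4), this proves the case $k=0$.

Let $1\le k\le m$. Lemma 5.1 applied to $\ell_\lambda^k\partial^\gamma e_\lambda$, $|\gamma|=k$, gives
$$\Big\|\sum c_\lambda e_\lambda\Big\|_{W^k_p}\le C\|S(\ell_\lambda^{-k}c_\lambda)\|_p.$$
Conversely, extend $f\in W^k_p$ to $\mathbb R^d$, and take a Littlewood–Paley decomposition $f=\sum_{i\ge0}2^{-ik}f_i$. By Triebel (1983), it satisfies
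$$\Big\|\Big(\sum f_i^2\Big)^{1/2}\Big\|_p\le C\|f\|_{W^k_p},\qquad|\nabla^{k+1}f_i(y)|\le C2^{i(k+1)}(1+2^i|x-y|)^dMf_i(x).$$

Let $\ell_\lambda=2^{-j}$ and $x\in I_\lambda$. If $i<j$, then $e_\lambda^*$ annihilates $\Pi$. Subtracting the Taylor polynomial of degree $k$ at $x$ and using (B2), we get $|\beta_\lambda(f_i)|\le C2^{(i-j)(k+1)}Mf_i(x)$. By the Cauchy–Schwarz inequality,
$$\ell_\lambda^{-2k}\beta_\lambda(f)^2\le C\sum_{i<j}2^{i-j}Mf_i(x)^2+C\sum_{i\ge j}\beta_\lambda(f_i)^2.$$
The contribution of the first sum to the right side of (3) is bounded by the Fefferman–Stein inequality. For the second, apply the case $k=0$ to $\sum\pm f_i$ and average over the signs. Both contributions are at most $C\|f\|_{W^k_p}$. Density completes the proof. $\square$

### 5.3 Proof of Theorem 2.2

Assume statement 2. By Gehring's lemma, $w$ satisfies $(\mathrm{RH}_r)$ for some $r$ with $r'<p$. Propositions 4.1 and 5.1 with $v=w$ give statement 3. Here $\sigma_\lambda=\mu_\lambda^{-1/2}$, so (4) follows from (B2) and (B3). $\square$

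### 5.4 Proof of Theorem 2.1

We orthogonalize with respect to an auxiliary weight. The next lemma extends to admissible weights a factorization of $A_\infty$ due to Cruz-Uribe and Neugebauer (1995).

**Lemma 5.3.** *An admissible weight can be written $w=v^2U$, where $U$ is a weight with $MU\le CU$, and $v$ is admissible and satisfies $(\mathrm{RH}_\infty)$.*

*Proof.* Choose $1<r<\infty$ such that $w$ satisfies $(\mathrm{RH}_r)$. For $u\ge0$ and dyadic $I$, put
$$b_I=\frac{\langle u\rangle_I}{\langle w\rangle_{3I}},\qquad Ru(x)=w(x)\sup_{I\ni x}b_I.$$

We first show that $R$ is bounded on $L^r$. Call $\Omega$ principal. If $J$ is principal, call principal the maximal dyadic cubes $I\subset J$ with $b_I>2b_J$. Summing over the principal cubes,
$$\int(Ru)^r\le2^r\sum_Jb_J^r\int_Jw^r\le C\sum_J\langle u\rangle_J^r|J|.$$

Let $J'$ be given by Lemma 4.1 for $w$. Let $F_J$ be the set of $x\in J'$ such that every dyadic $I$ with $x\in I\subset J'$ satisfies
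$$\langle w\rangle_I\ge\tfrac12\langle w\rangle_{J'},\qquad\langle u\rangle_I\le C_1\langle u\rangle_{J'}.$$
By the argument for (19) and the maximal inequality, $|F_J|\ge c|J|$ when $C_1$ is large. For these cubes $I$ we have $b_I\le Cb_{J'}$. On the other hand, along the principal cubes strictly inside $J'$, the numbers $b_I$ exceed $b_{J'}$ and double at each step. So a point of $F_J$ lies in boundedly many principal cubes contained in $J$. The sets $F_J$ therefore have bounded overlap, and $\int(Ru)^r\le C\int(Mu)^r\le C\int u^r$.

We now use the iteration of Rubio de Francia (1984). Let $C_2$ bound $M+R$ on $L^r$, and put
$$U=\sum_{i\ge0}(2C_2)^{-i}(M+R)^i1,\qquad v=(w/U)^{1/2}.$$
Then $MU+RU\le2C_2U$. In particular $U$ is doubling. For each dyadic $I$,
$$v^2\le C\frac{\langle w\rangle_{3I}}{\langle U\rangle_I}\ \text{ a.e. on }I,\qquad v^2\ge c\frac{\langle w\rangle_I}{\langle U\rangle_I}\ \text{ on a subset of }3I\text{ of measure at least }c|I|. \tag{21}$$
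The first bound restates $RU\le CU$. The second follows from (T) and Chebyshev's inequality for $U$.

Apply the second bound to the heaviest dyadic cube of side $\ell(I)$ in $3I$. It shows that $v\ge c\operatorname{ess\,sup}_Iv$ on a subset of $5I$ of measure at least $c|I|$. Any cube $J$ is covered by dyadic cubes $I$ of comparable size with $5I\subset3J$. So $v$ satisfies (T) and $(\mathrm{RH}_\infty)$.

By Lemma 4.1, the middle third of any cube contains a dyadic cube $I$ of comparable size with $w(11I)\le Cw(I)$. Then (21) gives $v(9I)\le Cv(3I)$, which proves (D). $\square$

Apply Propositions 4.1 and 5.1 to this $v$, with $r=\infty$. The basis has property $\mathcal W_{m,p}$ for all $1<p<\infty$.

Both $U$ and $1/U$ belong to $A_2$, so $M$ is bounded on $L^2(U)$ and on $L^2(1/U)$. For bounded $f,h$ and finitely supported $\theta$, (20) gives
$$\Big|\int(T_\theta f)\,hv\Big|\le\sum_\lambda|\beta_\lambda(h)|\,\Big|\int fve_\lambda\Big|\le C\int Mh\cdot M(fv)\le C\|h\|_{1/U}\,\|fv\|_U.$$
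Since $\|fv\|_U=\|f\|_w$, this means $\|T_\theta f\|_w\le C\|f\|_w$. The span is dense in $L^2(w)$ by (B4). Hence the basis diagonalizes (1).

It remains to check (4). Write $I=I_\lambda$. From (B1), (B2) and $MU\le CU$ we get
$$\int e_\lambda^2/U\le C|I|/\langle U\rangle_I,\qquad\int(e_\lambda^*)^2U\le C\langle U\rangle_I/|I|.$$
The product of the left sides is at least $(\int e_\lambda e_\lambda^*)^2=1$, so both bounds are equivalences. By (B3),
$$\sigma_\lambda^{-2}=\frac{\mu_\lambda^2}{\int e_\lambda^2/U}\asymp\langle v\rangle_I^2\,U(I)\asymp w(I).$$
On $I$ we have $w\le C\langle v\rangle_I^2U$, and $U\in A_\infty$. This gives the last part of (4). The first part follows from (B2). $\square$

## 6 The quadratic case: proof of Theorem 2.3

An exponential slope violates (D). We absorb it into flat regions located elsewhere, by the decomposition method of Pełczyński (1960).

### 6.1 A one-sided expansion

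**Lemma 6.1.** *Every $f\in L^2(\mathbb R)$ has an expansion $f=\sum_{j\ge0,\,a\in\mathbb Z}\langle f,\tilde\psi_{j,a}\rangle\psi_{j,a}$, where $\psi_{j,a}$ is supported to the left of $2^{-j}a$ and $\tilde\psi_{j,a}$ to its right. The analysis and synthesis maps are bounded:*

- *between the norms $\|f\|_{W^1_2}$ and $\|2^jc_{j,a}\|_{\ell^2}$;*
- *between the norms $\|\omega f\|_2$ and $\|\omega(2^{-j}a)c_{j,a}\|_{\ell^2}$, uniformly over the continuous nondecreasing functions $\omega$ bounded away from $0$ and $\infty$.*

*Proof.* Let $b$ be the quadratic B-spline supported on $[-3,0]$, and put $b_{j,a}=b(2^j\cdot-a)$. Let $\bar f_{j,a}$ be the mean of $f$ on $[2^{-j}a,2^{-j}(a+1)]$. Choose $\gamma_0,\gamma_1,\gamma_2$ so that
$$P_jf=\sum_a(\gamma_0\bar f_{j,a}+\gamma_1\bar f_{j,a+1}+\gamma_2\bar f_{j,a+2})\,b_{j,a}$$
reproduces quadratics. This is possible because, on quadratics, every translation invariant operator is a polynomial of degree two in the unit shift. Then $P_jf\to f$ in $L^2$, and $P_j$ preserves integrals.

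By the refinement relation of $b$,
$$P_jf-P_{j-1}f=\sum_a(\mathsf D\bar f_j)_a\,b_{j,a},$$
where $\mathsf D$ is a fixed banded upper triangular matrix, invariant under the shift by two. It annihilates quadratic sequences, and its columns sum to zero.

Let $\Delta$ be the forward difference. Factoring the rows gives $\mathsf D=\mathsf D_1\Delta^2$, where $\mathsf D_1$ has the same structure and zero row sums. The column sums of $\mathsf D_1$ are 2-periodic and have zero second differences, so they are constant. The constant is the mean row sum, which is zero. Hence $\mathsf D=\Delta\mathsf D_2\Delta^2$, with $\mathsf D_2$ again of the same structure. Summation by parts gives
$$f=P_0f+\sum_{j\ge1}\sum_a(\mathsf D_2\Delta^2\bar f_j)_a\,(b_{j,a-1}-b_{j,a}).$$

The terms of $P_0f$ define the level $j=0$. For $j\ge1$, put $\psi_{j,a}=2^{j/2}(b_{j,a-1}-b_{j,a})$. The corresponding $\tilde\psi_{j,a}$ are step functions with two vanishing moments, and the supports are as stated. For $j\ge1$, consider the four families
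$$\psi_{j,a},\qquad2^{-j}\psi_{j,a}',\qquad\tilde\psi_{j,a},\qquad2^j\int_{-\infty}^{\,\cdot}\tilde\psi_{j,a}.$$
They are normalized dilates and translates of finitely many compactly supported functions with bounded variation and integral zero. So they are Bessel sequences. This gives the bounds for $L^2$ and $W^1_2$.

By the support property,
$$\sum\omega(2^{-j}a)^2\langle f,\tilde\psi_{j,a}\rangle^2\le\int_0^\infty\sum\langle f1_{\{\omega^2>t\}},\tilde\psi_{j,a}\rangle^2\,dt\le C\|\omega f\|_2^2.$$
The same argument with $\psi_{j,a}$ and $1/\omega$ gives, by duality, the weighted synthesis bound. $\square$

### 6.2 Absorption of a slope

A triple is a Hilbert space with two additional Hilbert norms, the last of which may be infinite. Direct sums are taken in the $\ell^2$ sense for each norm. We write $\simeq$ for a linear bijection preserving the three norms up to absolute constants. For an integer $N\ge0$, define two triples.

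- $\mathcal R_N$ consists of the functions on $(-1,1)$, with the norms $\|f\|_2$, $\|2^{Nx_+}f\|_2$ and $\|f'\|_2$. The last norm is infinite outside $H^1_0$.
- $\mathcal S_N$ consists of the sequences $(c_{k,i})$, $0\le k\le N$, $i\ge1$, with the $\ell^2$ norms of $c_{k,i}$, $2^kc_{k,i}$ and $ic_{k,i}$.

By sine series, $\mathcal S_N$ is the triple of $N+1$ equal intervals carrying the constant weights $4^k$.

Take Lipschitz functions $\chi,\tilde\chi$ that increase from $0$ to $1$ on $[-\frac12,0]$ and on $[-1,-\frac12]$ respectively, and are constant elsewhere. For $f\in\mathcal R_N$, extended by zero,
$$f=(1-\chi)f+\tilde\chi\sum_{|2^{-j}a|<1}\langle\chi f,\tilde\psi_{j,a}\rangle\psi_{j,a}.$$
Expand the first term in the sine basis of $(-1,0)$, and store its $i$-th coefficient at position $(0,2i)$. Store the coefficient of index $(j,a)$ at a position $(k,i)$, with $k=\lfloor N(2^{-j}a)_+\rfloor$ and distinct odd integers $i\asymp2^j$.

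The functions $\tilde\chi\psi_{j,a}$ that occur vanish at $\pm1$. By Lemma 6.1 with $\omega(x)=2^{N\min(x_+,1)}$, the identity of $\mathcal R_N$ factors through $\mathcal S_N$, with bounds independent of $N$. Hence $\mathcal S_N\simeq\mathcal R_N\oplus\mathcal T$ for some triple $\mathcal T$.

Let $\mathcal X^{(t)}$ denote the triple $\mathcal X$ with its third norm multiplied by $2^t$. Writing $i=2^t(2i'-1)$ shows that $\mathcal S_N\simeq\bigoplus_{t\ge0}\mathcal S_N^{(t)}$. Shifting $t$ by one changes the norms by at most a factor two. Therefore
$$\mathcal S_N\simeq\bigoplus_{t\ge0}\mathcal R_N^{(t)}\oplus\bigoplus_{t\ge0}\mathcal T^{(t)}\simeq\mathcal R_N\oplus\bigoplus_{t\ge0}\mathcal R_N^{(t)}\oplus\bigoplus_{t\ge0}\mathcal T^{(t)}\simeq\mathcal R_N\oplus\mathcal S_N.$$
Separating the even and odd $i$ at $k=0$ also gives $\mathcal S_N\simeq\mathcal R_0\oplus\mathcal S_N$. Thus
$$\mathcal R_0\oplus\mathcal S_N\simeq\mathcal R_N\oplus\mathcal S_N. \tag{22}$$

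### 6.3 The weight

For each $N\ge1$, choose intervals $J_N,J_{N,0},\dots,J_{N,N}$ of equal length, called wells. We require their threefold dilates, for all $N$, to be disjoint and to lie in $[0,1]$. Define two weights $w$ and $w_1$ as follows.

- Both equal $1$ outside the wells, and $4^{k-N}$ on $J_{N,k}$.
- On $J_N$, identified affinely with $(-1,1)$, we put $w=4^{Nx_+-N}$ and $w_1=4^{-N}$.

The weight $w$ fails (D) on the parts $[1/3,2/3]$ of the $J_N$.

The weight $w_1\le1$ is admissible. Indeed, suppose first that one well covers a sixth of an interval $I$. Then (D) holds inside that well. Also, either $I$ lies in the well or $w_1=1$ on a subinterval of $3I$ of length $|I|/6$, so (T) holds. If no well covers a sixth of $I$, then $w_1=1$ on at least a third of the middle third of $I$, and both conditions follow.

Let $\mathsf Ef=f$ outside the wells. On a well $J=(a,b)$, let
$$\mathsf Ef(x)=\frac{b-x}{b-a}\,f(2a-x)+\frac{x-a}{b-a}\,f(2b-x).$$
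The norms of $\mathsf Ef$ in $L^2$, $L^2(w)$ and $L^2(w_1)$ are all comparable to the $L^2$ norm of $f$ outside the wells. For $f\in W^1_2$, we have $f-\mathsf Ef\in H^1_0(J)$ and $\|(\mathsf Ef)'\|_{L^2(J)}\le C\|f'\|_{L^2(3J)}$.

Define $\Theta f$ by keeping $\mathsf Ef$, and applying the isomorphism (22) to $f-\mathsf Ef$ on each group of wells. Then $\Theta$ is an automorphism of $L^2$ and of $W^1_2$, and it extends to an isomorphism from $L^2(w_1)$ onto $L^2(w)$. The image under $\Theta$ of a basis given by Theorem 2.1 for $w_1$ has the required properties. $\square$

**Remark 6.1.** We do not characterize the weights that can be diagonalized when only $L^2$ and $W^1_2$ are required.

## 7 Statistical applications and examples

### 7.1 Maxiset of hard thresholding

Let $w$ be admissible, and take the basis constructed for Theorem 2.1. Put $t_n=\sqrt{\ln n/n}$ and $\Lambda_n=\{\lambda:\sigma_\lambda t_n\le1\}$. With the notation (2), let
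$$\hat f=\sum_{\lambda\in\Lambda_n}\hat\beta_\lambda\,1\{|\hat\beta_\lambda|>\kappa\sigma_\lambda t_n\}\,e_\lambda,\qquad N_f(t)=\sum_{|\beta_\lambda(f)|>t\sigma_\lambda}\sigma_\lambda^p|I_\lambda|.$$
The thresholds depend on the position as well as on the scale.

**Theorem 7.1.** *Let $w$ be admissible, $1<p<\infty$, $0<\alpha<1$, and let $\kappa$ be large enough. For every bounded $f$,*
$$\sup_{n\ge2}t_n^{-\alpha p}\,\mathbb E\|\hat f-f\|_p^p<\infty\iff\sup_{t>0}t^{(1-\alpha)p}N_f(t)<\infty.$$

*Proof.* By (4), the $\sigma_\lambda$ grow geometrically along decreasing cubes. So (3) gives Temlyakov's property for $(\sigma_\lambda e_\lambda)$:
$$\Big\|\sum_F\sigma_\lambda e_\lambda\Big\|_p^p\asymp\sum_F\sigma_\lambda^p|I_\lambda|\asymp\int\sup_F\sigma_\lambda^p1_{I_\lambda}. \tag{23}$$
The rest is the argument of Kerkyacharian and Picard (2000). Let $r(t)=\|\sum_{|\beta_\lambda|\le t\sigma_\lambda}\beta_\lambda e_\lambda\|_p$. Grouping the ratios $|\beta_\lambda|/\sigma_\lambda$ dyadically and using (23), we get
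$$r(t)\le C\sum_{i\ge1}2^{-i}t\,N_f(2^{-i}t)^{1/p},\qquad N_f(t)\le C\sum_{i\ge1}(2^it)^{-p}\,r(2^it)^p.$$
Hence the condition on $N_f$ is equivalent to $r(t)=O(t^\alpha)$.

By (4), $\Lambda_n$ involves $O(\ln n)$ scales, with $O(t_n^{-2})$ indices at each. The event $\max_{\Lambda_n}|\epsilon_\lambda|\le\frac\kappa2\sqrt{\ln n}$ therefore fails with probability $O(n^{1-\kappa^2/8})$. By (23), we always have $\|\hat f-f\|_p\le C(\|f\|_p+\max_{\Lambda_n}|\epsilon_\lambda|)$. So for large $\kappa$, the failure of the event contributes $O(n^{-p})$ to the risk.

On the event, put $t=\kappa t_n/2$. The coefficients with $|\beta_\lambda|\le t\sigma_\lambda$ are estimated by zero. All the others have error at most $C_ft\sigma_\lambda$. Outside $\Lambda_n$ this follows from $|\beta_\lambda|\le C\|f\|_\infty$. Hence
$$c\,r(t)\le\|\hat f-f\|_p\le C_f\big(r(t)+tN_f(t)^{1/p}\big),$$
and the equivalence follows. $\square$

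### 7.2 Upper bound over the usual Sobolev spaces

**Proposition 7.1.** *In the setting of Theorem 7.1, let $1\le k\le m$, $1<\pi<\infty$ and $\alpha=2k/(2k+d)$. Suppose that $g\in L^\tau$, where $0<\tau\le\infty$ and $\alpha/\tau+(1-\alpha)/\pi\le1/p$. Then every bounded $f\in W^k_\pi$ satisfies*
$$\mathbb E\|\hat f-f\|_p^p=O\big((\ln n/n)^{kp/(2k+d)}\big).$$

*Proof.* Let $F=S(\ell_\lambda^{-k}\beta_\lambda)\in L^\pi$, and $H=M_sg\in L^\tau$ for some $0<s<\tau$. On $I_\lambda$ we have $|\beta_\lambda|\le\ell_\lambda^kF$. By (4) and Jensen's inequality, we also have $\sigma_\lambda\le C\ell_\lambda^{-d/2}H$ there. If $|\beta_\lambda|>t\sigma_\lambda$, eliminating $\ell_\lambda$ gives $\sigma_\lambda\le CH^\alpha(F/t)^{1-\alpha}$ on $I_\lambda$. Conclude with (23), Hölder's inequality and Theorem 7.1. $\square$

### 7.3 Examples

**Doubling weights.** A doubling weight satisfies (D), and for it $(\mathrm{RH}_r)$ is the usual reverse Hölder inequality. So it is admissible if and only if it belongs to $A_\infty$.

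Let $d=1$ and $G(x)=w([0,x])/w([0,1])$. By a change of variables, the condition $g^2\circ G^{-1}\in A_p$ is equivalent to $\langle w^{p'}\rangle_I^{1/p'}\le C\langle w\rangle_I$ for all intervals $I$. This is the hypothesis used in the proof of Theorem 6.1 of Chesneau (2004). For doubling $w$, it is exactly statement 2 of Theorem 2.2.

For the example $g(x)=x^{-\sigma/2}$ of that paper, with any $\sigma>0$, we may take $v=w$ and $r=\infty$ in Proposition 4.1. One basis then gives independent coefficients and has property $\mathcal W_{m,p}$ for all $1<p<\infty$.

**Fast singularities.** Let $d=1$, $b>0$ and $g(x)=\exp((\ln1/x)^b)$. If $b\le1$, then $w$ is increasing and $w(2x)\le Cw(x)$, so $w$ is admissible. If $b>1$, then $x\,w'(x)/w(x)\to\infty$ as $x\to0$, and (D) fails on the intervals $[t,2t]$. The same failure occurs for $g(x)=\exp(x^{-b})$, which corresponds to the design zeros of exponential order in Antoniadis, Pensky and Sapatinas (2014). In these cases no basis satisfies statement 1 of Theorem 2.1.

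The obstruction is not the speed of growth. Let $g$ be nonincreasing and constant on each interval $(2^{-k-1},2^{-k}]$. Monotonicity and the last step give (T) and $(\mathrm{RH}_\infty)$. Every interval contains an interval of a quarter of its length on which $g$ is constant, which gives (D). So the model can be diagonalized exactly, however fast $g$ grows.

**Thickness is needed in dimension two.** Condition (T) cannot be replaced by a weak reverse Hölder inequality. Take squares $J_N$, $N\ge4$, whose threefold dilates are disjoint and lie in $[0,1]^2$. Put $w=1$ outside these squares. Identify $J_N$ with $(0,1)\times(-\frac12,\frac12)$. Put $w=e^{N(x_1-1)}$ on the strip $|x_2|<1/N$, and $w=e^{-N}$ on the rest of $J_N$.

A ball of radius $t$ inside $J_N$, centred at a point $x$ of the strip, has mass at least
$$w(x)\,\min(t,1/N)\,\frac{e^{Nt}-1}N\ge ct^2\,w(x).$$
Off the strip, $w$ takes its minimum value on $J_N$. A ball centred outside the squares has $w=1$ on a fixed proportion of its area. These three facts give $(\mathrm{RH}_\infty)$. Condition (D) also holds, since a cube inside $J_N$ contains a cube of comparable size on which $w$ is comparable to a constant.

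But for the central square of $J_N$ of side $1/4$, and for large $N$, the set in (T) lies inside the strip. So (T) fails, and no basis satisfies statement 1 of Theorem 2.1.
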